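\documentclass[11pt,twoside]{article}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent{\em Proof. }}
\newcommand{\epr}{\hfill$\square$\par\vskip.3cm}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Line Sum Optimization of Bounded Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform and monotone line sum optimization over $m\times n$ $(0,1)$-matrices
when $m,n$ are given in binary, and only $k$ row sums and $l$ column sums are admissible.
We determine the complexity for all fixed $k,l$. If $(k-2)(l-2)\leq 1$ then the problem
is polynomial time solvable. Otherwise, starting with three row sums and four column sums,
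even the existence of a matrix is NP-complete. We also show that the logarithmic support
bound of integer programming fails for the uniform problem.

\vskip.2cm
\noindent{\bf Keywords:}
row sum, column sum, degree sequence, high multiplicity, integer programming

\vskip.2cm
\noindent{\bf MSC:} 05B20, 05C07, 68Q17, 90C10, 90C27
\end{abstract}

\section{Introduction}

Throughout, $[n]$ stands for $\{1,\dots,n\}$, and $r_i(A)$ and $c_j(A)$ stand for the sums
of row $i$ and of column $j$ of a matrix $A$. The matrix is {\em monotone} if both sequences
of sums are nonincreasing. The {\em abridged form} of a tuple lists its runs of equal entries
with their lengths, as in $(5,1,1,1,1)=(5,1^4)$.

Kouteck\'y and Onn \cite{KO} showed how to minimize $\sum_i f_i(r_i(A))+\sum_j g_j(c_j(A))$
over monotone $m\times n$ $(0,1)$-matrices in time polynomial in $m,n$. This also solves the
{\em uniform} problem, where all $f_i$ equal $f$, all $g_j$ equal $g$, and all matrices are
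allowed. Their algorithm works with abridged forms, and is organized by the {\em type} of a
tuple, the number of its distinct nonzero entries. Now, line sums of bounded type can be written
down with only $O(\log mn)$ bits. Can they also be found in time polynomial in this much
smaller size? This is the following problem.

\vskip.2cm\noindent{\bf Line Sum Optimization of Type $(k,l)$.}
The input, all in binary, consists of $m,n$, nonempty sets $R\subseteq\{0,\dots,n\}$ and
$C\subseteq\{0,\dots,m\}$ with $|R|\leq k$ and $|C|\leq l$, and functions $f:R\rightarrow\Z$
and $g:C\rightarrow\Z$. Call $A\in\{0,1\}^{m\times n}$ {\em admissible} if its row sums lie in
$R$ and its column sums lie in $C$. Either report that no matrix is admissible, or find, in
abridged form, the line sums of an admissible matrix with the least value of
$$\sum_{i=1}^m f(r_i(A))+\sum_{j=1}^n g(c_j(A))\ .$$

As an example, take $m=n=5$, $R=\{1,5\}$, $C=\{0,1,3\}$, with $f=0$, $g(0)=g(3)=0$ and $g(1)=1$.
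The optimal value is $2$, attained by $r=(1^5)$ and $c=(3,1^2,0^2)$, the line sums of
$$A\ =\ \left(\begin{array}{ccccc}
1&0&0&0&0\\
1&0&0&0&0\\
1&0&0&0&0\\
0&1&0&0&0\\
0&0&1&0&0
\end{array}\right)\ .$$
The pairs $(5,1^4),(3^3,0^2)$ and $(5^2,1^3),(3^4,1)$ have equal totals and smaller values,
but no matrix realizes them.

\vskip.2cm
Our main result is that seven admissible sums already make the problem hard, even with
no objective function.

\begin{theorem}\label{hard}
Given $m,n$ and sets $R,C$ with $|R|=3$ and $|C|=4$, it is NP-complete to decide if some
$A\in\{0,1\}^{m\times n}$ has all its row sums in $R$ and all its column sums in $C$.
\end{theorem}

By transposition the same holds for $|R|=4$ and $|C|=3$. We solve all remaining cases.
We do so also for the {\em monotone version}, in which the tuples of functions
$(f_1,\dots,f_m)$ on $R$ and $(g_1,\dots,g_n)$ on $C$ are given in abridged form, with any
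number of runs, and $\sum_i f_i(r_i(A))+\sum_j g_j(c_j(A))$ is minimized over admissible
monotone matrices.

\begin{theorem}\label{easy}
Fix $k,l$ with $\min\{k,l\}\leq2$ or $k=l=3$. Then line sum optimization of type $(k,l)$,
as well as its monotone version, is solvable in time polynomial in the binary input length.
\end{theorem}

The two theorems together answer the question for every type.

\begin{corollary}
For fixed positive integers $k,l$, line sum optimization of type $(k,l)$ is polynomial time
solvable if $(k-2)(l-2)\leq1$, and is NP-hard otherwise.
\end{corollary}

If equality of the totals were the only condition on line sums, the uniform problem would be an
integer program with three equations in the multiplicities. It would then be polynomial time
solvable for all fixed $k,l$ by Lenstra \cite{Len}. It would also have, for arbitrary $R,C$, an
optimal solution with $O(\log mn)$ distinct line sums, by the support bounds of \cite{ES,ADEOW}.
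Theorem \ref{hard} shows that the first property is lost unless P=NP. The second is lost as well.

\begin{theorem}\label{support}
There are instances of the uniform problem, with $n$ arbitrarily large and
$m=\Theta(\log^2 n/\log\log n)$, in which every optimal matrix has $m$ distinct row sums.
\end{theorem}

Earlier work on line sum optimization takes $m,n$ in unary. The uniform problem with prescribed
row sums was solved in \cite{Onn1}, and this was extended in \cite{KO}. The algorithm of \cite{KO}
is pseudopolynomial in our setting, so the binary encoding in Theorem \ref{hard} is essential.
The line sums that can be uniquely optimal were determined in \cite{Onn2} for $m\leq2$. The
problem with arbitrary $f_i,g_j$ and no monotonicity was recently proved NP-hard in \cite{Onn3}.
That reduction needs unboundedly many functions and line sums, whereas ours has no functions and
seven sums. When the admissible sums are themselves constants, the conditions on large
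multiplicities become linear, see \cite{KT}. Theorem \ref{hard} should also be compared with
bin packing, which is polynomial time solvable with binary multiplicities for any fixed number
of item sizes \cite{GR}.

Our reduction starts from the quadratic congruence problem of Manders and Adleman \cite{MA}.
Expressing that problem by two quadratic inequalities is a known idea, see
\cite[Example 22]{HG}. The difficulty here is that the inequalities are dictated by Ryser's
criterion, and that the seven admissible sums determine both them and the one available equation.
Our algorithm uses a lemma on integer points satisfying one quadratic inequality or avoiding two
convex sets. The first case follows from the recent work of Ari and Hildebrand \cite{AH} on integer
quadratic programming. The second was treated by Hildebrand and G\"o{\ss} \cite{HG} under an
additional assumption on the boundaries of the sets. We include a direct proof of what we need.
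We have no upper bound to match Theorem \ref{support}, and conjecture that every uniform
instance has an optimal matrix with $(\log mn)^{O(1)}$ distinct line sums.

\section{Proofs}

We start from the criterion of Ryser \cite{Rys}, in the following form.

\begin{proposition}\label{Ryser}
Nonincreasing tuples $r\in\{0,\dots,n\}^m$ and $c\in\{0,\dots,m\}^n$ are the row and column sums
of a $(0,1)$-matrix if and only if
$\varphi(h):=\sum_{j=1}^n\min\{c_j,h\}-\sum_{i=1}^h r_i$ is nonnegative for all $h\in[m]$
and $\varphi(m)=0$.
\end{proposition}

It is convenient to count zeros in rows and ones in columns. Let $k=|R|$ and $l=|C|$, and write
$$R=\{n-a_1,\dots,n-a_k\}\,,\quad a_1<\cdots<a_k\,,\qquad
C=\{b_1,\dots,b_l\}\,,\quad b_1<\cdots<b_l\ .$$
Let $x_i$ be the number of rows with at most $a_i$ zeros, and let $y_j$ be the number of columns
with at most $b_j$ ones. Nonincreasing tuples $r\in R^m$ and $c\in C^n$ thus correspond to integer
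vectors $x,y$ with
\begin{equation}\label{chain}
0=x_0\leq x_1\leq\cdots\leq x_k=m\ ,\qquad 0=y_0\leq y_1\leq\cdots\leq y_l=n\ .
\end{equation}
For $0\leq i\leq k$ and $0\leq j\leq l$ put
$$T_{i,j}\ :=\ \sum_{p=1}^i a_p(x_p-x_{p-1})+\sum_{q=1}^j b_q(y_q-y_{q-1})-x_iy_j\ .$$
For $i,j\geq1$ we then have
\begin{equation}\label{diff}
T_{i,j}-T_{i,j-1}=(b_j-x_i)(y_j-y_{j-1})\ ,\qquad
T_{i,j}-T_{i-1,j}=(a_i-y_j)(x_i-x_{i-1})\ ,
\end{equation}
and, summing by parts,
\begin{equation}\label{parts}
T_{i,j}\ =\ a_ib_j-(x_i-b_j)(y_j-a_i)-\sum_{p=1}^{i-1}(a_{p+1}-a_p)x_p
-\sum_{q=1}^{j-1}(b_{q+1}-b_q)y_q\ .
\end{equation}
Since $x_k=m$ and $y_l=n$, the equation $T_{k,l}=0$ is linear in the unknowns. The next lemma is a
form of the known fact that Ryser's inequalities need only be checked at the ends of runs,
see \cite{Mil}.

\begin{lemma}\label{counts}
Integer vectors $x,y$ satisfying \eqref{chain} come from an admissible matrix if and only if
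$T_{k,l}=0$ and $T_{i,j}\geq0$ for all $i\in[k-1]$ and $j\in[l-1]$. Moreover, suppose $l\geq2$, and
let $j(i)$ be the largest $j\in[l-1]$ with $b_j\leq x_i$, or $1$ if there is none. Then
$T_{i,j(i)}=\min_{j\in[l-1]}T_{i,j}$.
\end{lemma}
\bpr
Let $r,c$ be the tuples given by $x,y$. The function $\varphi$ vanishes at $0$ and is concave
between $x_{i-1}$ and $x_i$ for each $i$, so it is nonnegative if and only if all $\varphi(x_i)$
are. We have
$$\sum_{j=1}^n\min\{c_j,h\}\ =\ \min_{0\leq j\leq l}
\Big(\sum_{q=1}^j b_q(y_q-y_{q-1})+h(n-y_j)\Big)\ ,$$
and the first $x_i$ entries of $r$ sum to $nx_i-\sum_{p=1}^i a_p(x_p-x_{p-1})$.
Hence $\varphi(x_i)=\min_{0\leq j\leq l}T_{i,j}$. As $b_j\leq m$ and $a_i\leq n$, the identities
\eqref{diff} give $T_{k,j}\geq T_{k,l}$ and $T_{i,l}\geq T_{k,l}$ for all $i,j$. In particular
$\varphi(m)=T_{k,l}$. Also $T_{i,0}\geq0$ always holds. The first claim now follows from
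Proposition \ref{Ryser}. For the second, \eqref{diff} shows that $T_{i,1},\dots,T_{i,l-1}$ is
nonincreasing up to index $j(i)$ and nondecreasing from there on.
\epr

In the example of the introduction, $a=(0,4)$ and $b=(0,1,3)$. The pair $r=(5^2,1^3)$, $c=(3^4,1)$
has $(x_1,x_2)=(2,5)$ and $(y_1,y_2,y_3)=(0,1,5)$. It satisfies $T_{2,3}=0$, but is ruled out by
$T_{1,2}=-1$.

\vskip.2cm
For the hardness proof we use the theorem of Manders and Adleman \cite{MA}.

\begin{proposition}\label{congruence}
Given integers $0\leq\rho<\mu$ and $\gamma\geq1$ in binary, it is NP-complete to decide if
$t^2\equiv\rho\pmod\mu$ for some integer $0\leq t\leq\gamma$.
\end{proposition}

We will enforce squaring by trapping an arc of a parabola between two hyperbolas.

\begin{lemma}\label{square}
Let $\gamma\geq1$, $K=10\gamma^3$, and let $t,z$ be integers with $-K\leq t\leq\gamma$. If
\begin{equation}\label{sliver}
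(K-t)z\ \leq\ Kt^2\ \leq\ (K+t)z+2\ ,
\end{equation}
then $t\geq0$ and $z=t^2$.
\end{lemma}
\bpr
Suppose $t<0$. The right inequality gives $(K+t)z\geq K-2>0$, so $z\geq1$. Comparing the outer terms
gives $-tz\leq1$. So $t=-1$ and $z=1$, which violates the left inequality. Hence $0\leq t\leq\gamma$.
Now the right inequality gives $z\geq0$ and the left one gives $z\leq2\gamma^2$.
Therefore $K|z-t^2|\leq tz+2\leq2\gamma^3+2<K$, and so $z=t^2$.
\epr

For type $(3,4)$ there are five unknowns, $x_1,x_2,y_1,y_2,y_3$. The plan is to choose the admissible
sums on widely separated scales, so that the single equation $T_{3,4}=0$ acts like three equations.
This leaves two integer parameters, in terms of which $T_{1,1}\geq0$ and $T_{2,2}\geq0$ become
\eqref{sliver}.

\vskip.2cm\noindent{\bf Theorem \ref{hard}}
{\em Given $m,n$ and sets $R,C$ with $|R|=3$ and $|C|=4$, it is NP-complete to decide if some
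$A\in\{0,1\}^{m\times n}$ has all its row sums in $R$ and all its column sums in $C$.}

\vskip.2cm
\bpr
By Lemma \ref{counts} the vectors $x,y$ are a certificate, so the problem is in NP.
Let $\rho,\mu,\gamma$ be as in Proposition \ref{congruence}. Put
$$K:=10\gamma^3\,,\qquad \alpha:=K^3+2\,,\qquad G:=2\mu K^4-K\,,\qquad \beta:=1+\alpha K^4G\ .$$
Then $\beta>\mu K^{11}$, and $\beta$ is coprime to both $\alpha$ and $G$. The first four numbers of
our instance are
$$a_1:=1\,,\qquad a_2:=a_1+\alpha\,,\qquad b_1:=K^5\,,\qquad b_2:=b_1+\beta\ .$$

\noindent{\em The intended solutions.}
For integers $t,s$ write $z:=\rho+\mu s$, and define the affine functions of $(t,s)$
\begin{align*}
X_1&:=K^5+K^2+Kt+z\ , & Y_1&:=1+K^2(K-t)\ ,\\
X_2&:=\beta(K+t+1)-1\ , & Y_2&:=K^3+3+Kt-z\ ,\\
&& Y_3&:=K^4(2\gamma+1-2t)+s\ .
\end{align*}
By \eqref{parts} we have
\begin{equation}\label{two}
T_{1,1}=K^5-(x_1-K^5)(y_1-1)\ ,\qquad
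T_{2,2}=\beta(y_2-y_1)-x_2(y_2-a_2)+K^5y_2-\alpha x_1\ .
\end{equation}
Note that $Y_2-a_2=Kt-z$ and $Y_2-Y_1=2+K^2t+(Kt-z)$. So at $x_i=X_i$, $y_j=Y_j$ we get
\begin{equation}\label{values}
T_{1,1}=K^2\big(Kt^2-(K-t)z\big)\ ,\qquad T_{2,2}=\beta\big((K+t)z+2-Kt^2\big)+E\ ,
\end{equation}
where $E:=(Kt-z)+K^5Y_2-\alpha X_1$.

Let $\Delta$ be the set of $(t,s)\in\Z^2$ with $t\geq-K$, $Y_2\geq0$ and $Y_3\geq0$.
We claim that on $\Delta$,
\begin{equation}\label{bounds}
t\leq\gamma\ ,\qquad |X_1|\leq5\mu K^5\ ,\qquad |E|<\beta\ .
\end{equation}
Indeed, if $t>\gamma$ then $Y_3\geq0$ gives $z\geq s\geq K^4(t-\gamma)$, and then
$Y_2\leq K^3+3+K\gamma-(K^4-K)(t-\gamma)<0$. So $-K\leq t\leq\gamma$. Now $Y_3\geq0$ gives
$s\geq-3K^5$ and $Y_2\geq0$ gives $z\leq K^5$, so $|z|\leq3\mu K^5$. Hence each of $|X_1|$, $|Y_2|$,
$|Kt-z|$ is at most $5\mu K^5$, and $|E|\leq5\mu K^5(1+K^5+\alpha)\leq\mu K^{11}<\beta$.

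\vskip.2cm\noindent{\em The equation.}
For $w=(x_2,y_2,y_3)\in\Z^3$ let $(\delta_1,\delta_2,\delta_3)$ be $w$ minus the value of
$(X_2,Y_2,Y_3)$ at $t=s=0$. Thus $w$ is the value of $(X_2,Y_2,Y_3)$ at $(t,s)$ exactly when
$\delta=(\beta t,\,Kt-\mu s,\,s-2K^4t)$, that is, when
\begin{equation}\label{delta}
\delta_1=\beta t\ ,\qquad \delta_2+\mu\delta_3=-Gt\ ,\qquad \delta_3=s-2K^4t\ .
\end{equation}
Define the following affine functions of $w$, with integer coefficients,
$$h(w):=G\delta_1+\beta(\delta_2+\mu\delta_3)\,,\quad
t(w):=\delta_1+\alpha K^4(\delta_2+\mu\delta_3)\,,\quad
s(w):=\delta_3+2K^4t(w)\ .$$
Since $G$ and $\beta$ are coprime, \eqref{delta} has an integer solution $(t,s)$ if and only if
$h(w)=0$. Since $\beta-\alpha K^4G=1$, this solution is then $(t(w),s(w))$.
Let $L(w)$ be the value of $\alpha X_1+\beta Y_1$ at $(t(w),s(w))$, and expand
$$h(w)=Gx_2+\beta y_2+\mu\beta y_3-h_0\ ,\qquad
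L(w)=\lambda_0+\lambda_1x_2+\lambda_2y_2+\lambda_3y_3\ .$$
Let $M:=\max\{\beta,|h_0|,|\lambda_0|,\dots,|\lambda_3|\}$, $\Omega:=4M^2$ and
$D:=\Omega h_0+\lambda_0$. We complete the instance by
$$a_3:=a_2+\Omega G-\lambda_1\,,\qquad b_3:=b_2+\Omega\beta-\lambda_2\,,\qquad
b_4:=b_3+\Omega\mu\beta-\lambda_3\,,$$
$$m:=b_4+1\,,\qquad n:=a_3+a_3b_4-D\ .$$
Each of $a_3-a_2$, $b_3-b_2$, $b_4-b_3$ is at least $\Omega$, and $D\leq\Omega^2\leq a_3b_4$, so
$n\geq a_3$. Hence $R=\{n-a_1,n-a_2,n-a_3\}$ and $C=\{b_1,b_2,b_3,b_4\}$ form a valid instance,
computable in polynomial time. As $a_3b_4-(m-b_4)(n-a_3)=D$, formula \eqref{parts} shows that
$T_{3,4}=0$ is the equation
\begin{equation}\label{equation}
\alpha x_1+\beta y_1-L(w)+\Omega\,h(w)\ =\ 0\ .
\end{equation}

\noindent{\em From a square root to a matrix.}
Suppose $0\leq t\leq\gamma$ and $t^2=\rho+\mu s$ for an integer $s$. Then $z=t^2$ and
$0\leq s\leq\gamma^2$. Take $x_i=X_i$ for $i=1,2$ and $y_j=Y_j$ for $j=1,2,3$. Then $h(w)=0$ and
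\eqref{equation} holds. Moreover,
$$b_1<X_1<b_2<X_2<2K\beta\leq\Omega<b_3<m\ ,\qquad 0<Y_1<Y_2<K^4\leq Y_3\leq K^5<n\ .$$
So \eqref{chain} holds, $(t,s)\in\Delta$, $j(1)=1$ and $j(2)=2$. By \eqref{values} and
\eqref{bounds} we have $T_{1,1}=K^2t^3\geq0$ and $T_{2,2}=\beta(t^3+2)+E>0$.
By Lemma \ref{counts} there is an admissible matrix.

\vskip.2cm\noindent{\em From a matrix to a square root.}
Let $x,y$ come from an admissible matrix. They satisfy \eqref{chain}, \eqref{equation},
$T_{1,1}\geq0$ and $T_{2,2}\geq0$. Write $h=h(w)$ and $\sigma=x_2+y_2+y_3$, so that
$\sigma\leq h+h_0\leq|h|+M$. Using $0\leq x_1\leq x_2$ and $0\leq y_1\leq y_2$ in
\eqref{equation}, we find
$$4M^2|h|\ =\ |\alpha x_1+\beta y_1-L(w)|\ \leq\ M(1+2\sigma)\ \leq\ M(1+2|h|+2M)\ .$$
This is impossible for $|h|\geq1$, so $h=0$. Hence $w=(X_2,Y_2,Y_3)$ at some $(t,s)\in\Z^2$.
From $x_2\geq0$ we get $t\geq-K$, so $(t,s)\in\Delta$ and \eqref{bounds} applies.

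Now \eqref{equation} reads $\alpha(x_1-X_1)+\beta(y_1-Y_1)=0$. As $\alpha,\beta$ are coprime, there
is an integer $e$ with
$$x_1=X_1+e\beta\ ,\qquad y_1=Y_1-e\alpha\ .$$
Since $x_1\geq0$ and $X_1<\beta$ we have $e\geq0$. Since $y_1\geq0$ and $Y_1\leq1+2K^3<2\alpha$ we
have $e\leq1$. Suppose $e=1$. Then $y_1=-1-K^2t$ is nonnegative, and hence is at least $K^2-1$. Also
$x_1-K^5\geq\beta-6\mu K^5>K^5$. So $T_{1,1}<0$ by \eqref{two}, a contradiction.

Thus $e=0$, and $T_{1,1},T_{2,2}$ are given by \eqref{values}. Both are nonnegative and $|E|<\beta$,
so the integers $t,z$ satisfy \eqref{sliver}. By Lemma \ref{square} we conclude that
$0\leq t\leq\gamma$ and $t^2=z\equiv\rho\pmod\mu$.
\epr

We turn to the algorithm. Call $S\subseteq\R^d$ {\em tame} if either $S=\{v:q(v)\geq0\}$ for a
polynomial $q$ of degree at most two, or $S$ is the complement of the union of two open convex sets.
Tame sets are closed, and their preimages under affine maps are tame. The next lemma says that,
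unlike the region \eqref{sliver}, a tame set cannot be both thin and curved.
Norms and balls are Euclidean.

\begin{lemma}\label{ball}
Let $d\geq1$ and $\eps=\frac1{8d}$. If a tame $S\subseteq\R^d$ contains the origin $v_0$ and the
standard unit vectors $v_1,\dots,v_d$, then it contains a closed ball of radius $\eps$ whose points
have norm at most $33d$.
\end{lemma}
\bpr
First let $S=\{q\geq0\}$. Let $\eta$ be the largest of the numbers $\|\nabla q(v_i)\|$, attained at
$v$. The Hessian of $q$ has columns $\nabla q(v_i)-\nabla q(v_0)$, so its operator norm is at most
$2\eta d$. If $\eta=0$ then $q$ is constant and $S=\R^d$. Otherwise let $u=\nabla q(v)/\eta$.
Whenever $\|w-3\eps u\|\leq\eps$ we have
$$q(v+w)\ \geq\ q(v)+\eta\,u\cdot w-\eta d\|w\|^2\ \geq\ \eta(2\eps-16d\eps^2)\ =\ 0\ ,$$
which gives the required ball.

Now let $S$ be the complement of $F\cup F'$, with $F,F'$ convex. By separation there are unit vectors
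$u_i,u'_j$, for $0\leq i,j\leq d$, with $u_i\cdot(w-v_i)\leq0$ for $w\in F$ and
$u'_j\cdot(w-v_j)\leq0$ for $w\in F'$. It suffices to find $i,j$ and a center $w$ of norm at most
$32d$ at which both expressions exceed $\eps$.

If $\|u_i+u'_j\|\geq\eps$ for some $i,j$, take $w$ of norm $32d=4/\eps$ in the direction of
$u_i+u'_j$. Then $u_i\cdot w=u'_j\cdot w\geq2$, so both expressions are at least $1$.
Otherwise, $\|u_0+u'_j\|<\eps$ and $\|u_0-u_i\|<2\eps$ for all $i,j$. Some coordinate of $u_0$ has
absolute value at least $1/d=8\eps$. So there are $i,j$, exactly one of them zero, with
$u_0\cdot(v_j-v_i)\geq8\eps$. At $w=\frac12(v_i+v_j)$ both expressions are then at least $3\eps$.
\epr

The {\em width} of a bounded set along $\pi\in\R^d$ is the supremum of $\pi\cdot(v-v')$ over its
points $v,v'$. We use the flatness theorem, see \cite[Chapter VII]{Bar}, and a theorem of Khachiyan
and Porkolab \cite{KP}.

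\begin{proposition}\label{flat}
For every $d\geq1$ there is a positive integer $\omega_d$ such that each convex body in $\R^d$ with
no integer point has width at most $\omega_d$ along some nonzero integer vector.
\end{proposition}

\begin{proposition}\label{convex}
Let a convex set be given by a first order formula over the reals, with integer polynomials of fixed
degree and a fixed number of free and quantified variables. Then in polynomial time one can find an
integer point in the set or report that there is none.
\end{proposition}

In the next lemma, a tame set is given by $q$, or by three strict polynomial inequalities of degree
at most two for each of the two convex sets, all with integer coefficients. The proof combines
Lemma \ref{ball} with a subdivision in the manner of Hayes and Larman \cite{HL} and the branching
of Lenstra \cite{Len}.

\begin{lemma}\label{tame}
Fix $d$ and $p$. Given a polytope $P\subset\R^d$ by $p$ integer linear inequalities, and a tame set
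$S\subseteq\R^d$, one can decide in polynomial time if $P\cap S$ has an integer point.
\end{lemma}
\bpr
We use induction on $d$, the case $d=0$ being trivial. Write
$P=\{v:\ell_1(v)\geq0,\dots,\ell_p(v)\geq0\}$ with integer affine $\ell_i$, and compute a bound
$U\geq2$ on all $\ell_i$ over $P$. Let $N=33d^2$ and $\theta=1+1/N$. The integers between $0$ and $U$
are covered by $O(\log U)$ intervals of the form $[0,0]$ or $[\theta^e,\theta^{e+1}]$. A {\em cell}
is obtained by confining each $\ell_i$ to one of these intervals. There are polynomially many cells,
they lie in $P$, and they cover $P\cap\Z^d$. The left end of each interval is $N$ times its length.
Therefore, for any points $v_0,\dots,v_d$ of one cell,
\begin{equation}\label{cell}
\psi(\xi):=v_0+\sum_{i=1}^d\xi_i(v_i-v_0)\ \in\ P\qquad\mbox{whenever}\quad
\sum_{i=1}^d|\xi_i|\leq N\ .
\end{equation}

We claim that if $P\cap S$ has no integer point, then for every cell $Q$ that meets $S$, the set
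$Q\cap S$ has width at most $W:=8d^2\omega_d$ along some nonzero integer vector.
If $Q\cap S$ lies in a hyperplane, then the vectors along which its width is at most $1$ form a
symmetric convex set containing a ball and a line, and Minkowski's theorem provides the integer
vector. Otherwise, choose $v_0,\dots,v_d\in Q\cap S$ spanning a simplex of maximum volume.
By maximality, $Q\cap S\subseteq\psi([-1,1]^d)$. By Lemma \ref{ball} applied to $\psi^{-1}(S)$, and
by \eqref{cell}, there is a ball $B$ of radius $\eps$ with $\psi(B)\subseteq P\cap S$. By
Proposition \ref{flat}, $\psi(B)$ has width at most $\omega_d$ along some nonzero integer vector.
As $[-1,1]^d$ lies in a ball of radius $d$, the width of $Q\cap S$ along this vector is at most
$(d/\eps)\omega_d=W$, proving the claim.

Now, for each cell $Q$, we search for $(\pi,e)\in\Z^d\times\Z$ with $\pi\neq0$ such that
$$|\pi\cdot v-e|\ \leq\ W\qquad\mbox{for all }v\in Q\cap S\ .$$
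The real pairs satisfying the displayed condition form a symmetric convex set. So the search takes
$d$ applications of Proposition \ref{convex}, one for each added condition $\pi_i\geq1$. If it fails
for some cell, then by the claim $P\cap S$ has an integer point. If it succeeds for all cells, then
every integer point of $P\cap S$ lies on one of polynomially many hyperplanes $\pi\cdot v=e'$, with
$e'\in\Z$ and $|e'-e|\leq W$. For each of these that has integer points, compute an integer affine
parametrization of those points by $\Z^{d-1}$, and apply induction to the preimages of $P$ and $S$.
\epr

It remains to show that for small types, Ryser's criterion splits into tame pieces.

\vskip.2cm\noindent{\bf Theorem \ref{easy}}
{\em Fix $k,l$ with $\min\{k,l\}\leq2$ or $k=l=3$. Then line sum optimization of type $(k,l)$,
as well as its monotone version, is solvable in time polynomial in the binary input length.}

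\vskip.2cm
\bpr
Sorting the lines does not change a uniform objective, so it is enough to treat the monotone version.
Decreasing $k,l$ and transposing if needed, assume $k=|R|\leq l=|C|$.

In a monotone matrix with vectors $x,y$, rows $x_{i-1}+1,\dots,x_i$ have sum $n-a_i$, and columns
$n-y_j+1,\dots,n-y_{j-1}$ have sum $b_j$. The ends of the runs of $(f_1,\dots,f_m)$ and of
$(g_1,\dots,g_n)$ divide $[0,m]$ and $[0,n]$ into intervals. Once an interval is specified for each
$x_i$ and each $n-y_j$, the objective is an integer affine function of $x,y$. We try all of the
polynomially many specifications. By Lemma \ref{counts} and binary search, first on the objective
value and then on each coordinate, the problem reduces to the following. Given a polytope in
$\R^{k+l-2}$, defined by \eqref{chain}, by $T_{k,l}=0$, and by a bounded number of further linear
inequalities, decide if it has an integer point with $T_{i,j(i)}\geq0$ for all $i\in[k-1]$.

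On integer points, prescribing $j(i)$ amounts to bounds on $x_i$, so we may assume that each $j(i)$
is prescribed. If $k\leq2$ then at most one quadratic inequality is left, and Lemma \ref{tame} applies.

Let $k=l=3$, and note that $j(1)\leq j(2)$. Suppose $j(1)=j(2)=j$. By \eqref{diff},
$T_{2,j}-T_{1,j}=(a_2-y_j)(x_2-x_1)$. So on each of the two parts $y_j\leq a_2$ and $y_j\geq a_2$,
one inequality implies the other, and Lemma \ref{tame} applies again.
Finally, suppose $j(1)=1$ and $j(2)=2$. Put $x'=m-x_2$ and $y'=n-y_2$. Using $T_{3,3}=0$ we obtain
$$T_{1,1}=a_1x_1+b_1y_1-x_1y_1\ ,\qquad T_{2,2}=(n-a_3)x'+(m-b_3)y'-x'y'\ .$$
For nonnegative $a,b,u,v$, the inequality $au+bv-uv<0$ holds if and only if
$$u>b\ ,\qquad v>a\ ,\qquad (u-b)(v-a)>ab\ ,$$
and these conditions define an open convex set of pairs $(u,v)$. So on our polytope, each of the
inequalities $T_{1,1}\geq0$ and $T_{2,2}\geq0$ removes an open convex set, and Lemma \ref{tame}
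completes the proof.
\epr

We end with the construction of optimal matrices of large type. Here tight Ryser inequalities
split the matrix into many blocks, and each block carries its own subset sum equation.

\vskip.2cm\noindent{\bf Theorem \ref{support}}
{\em There are instances of the uniform problem, with $n$ arbitrarily large and
$m=\Theta(\log^2 n/\log\log n)$, in which every optimal matrix has $m$ distinct row sums.}

\vskip.2cm
\bpr
Let $h\geq3$ be odd, $\kappa=\lceil h/\log_2h\rceil$ and $m=\kappa(h+1)$. Put $n_{\kappa+1}=0$.
For $i=\kappa,\dots,1$, let $n_i$ be the least integer above $hm(n_{i+1}+2^{h+1})$ for which there is
an integer $\rho_i$ with
\begin{equation}\label{total}
h\rho_i+2^h-1\ =\ 2n_i+(h-2)n_{i+1}\ .
\end{equation}
As $h$ is odd, one of any $h$ consecutive integers will do. Let $n=n_1$. Then
$2^h<n\leq2^{h+1}(2hm)^\kappa$, so $\log n=\Theta(h)$ and $m=\Theta(\log^2n/\log\log n)$.

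Let $R_i=\{\rho_i+2^e:0\leq e<h\}$. Its elements sum to \eqref{total}, and each is within $2^h$ of
their mean $n_{i+1}+\frac2h(n_i-n_{i+1})$. So they lie strictly between $n_{i+1}$ and $n_i$. Say that
a row has {\em level} $i\in[\kappa]$ if its sum is in $R_i\cup\{n_i\}$, and that a column has level $i$
if its sum is $3+(i-1)(h+1)$.

We define a matrix $A^*$ with $h+1$ rows and $n_i-n_{i+1}$ columns of level $i$, for each $i$.
Its rows of level $i$ are $0$ in the columns of level less than $i$, and $1$ in those of level more
than $i$. In the columns of level $i$ they consist of one row of ones, and an $h$-row block with column
sums $2$ and row sums $r-n_{i+1}$ for $r\in R_i$. This block exists by Proposition \ref{Ryser},
since these row sums lie between $0$ and $n_i-n_{i+1}$ and add up to $2(n_i-n_{i+1})$.

We now minimize a sequence of uniform objectives, each over the minimizers of the previous ones, so
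that $A^*$ always survives. A combination of these objectives with rapidly decreasing positive integer
weights is then a single uniform objective whose optimal matrices are the final survivors.
First minimize the number of lines having no level, after which every line has one. Let $N_i$ be the
number of columns of level at least $i$. We proceed in stages $i=1,\dots,\kappa$, maintaining the
following before stage $i$ for every survivor:
\begin{enumerate}
\item there are $(i-1)(h+1)$ rows of level less than $i$, and they are $1$ in all columns of level at
least $i$;
\item the rows of level at least $i$ are $0$ in all columns of level less than $i$;
\item $N_i\geq n_i-2^h$.
\end{enumerate}
This is clear for $i=1$. In stage $i$, let $B$ be the submatrix formed by the lines of level at least
$i$. Its rows have the same sums as in the whole matrix. Its columns of level $i$ have sum $3$, and its
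other columns have larger sums. Let $p$ rows have sum $n_i$, and let $q$ rows have sums in $R_i$.
Counting the ones of $B$ gives
$$3(n_i-2^h)\ \leq\ pn_i+\frac{2q}{h}n_i+m(n_{i+1}+2^h)\ .$$
So $(3h-hp-2q)n_i\leq hm(n_{i+1}+2^{h+1})<n_i$, and hence $hp+2q\geq3h$. Minimizing $hp+2q$ forces
equality, as in $A^*$, so $p$ is odd. Minimizing $p$ then forces $p=1$ and $q=h$. The row of sum $n_i$
shows that $N_i\geq n_i$. Minimizing $N_i$ forces $N_i=n_i$, so this row consists of ones in $B$.

The total $\sigma_i$ of the $h$ row sums in $R_i$ therefore satisfies
$\sigma_i\leq2(n_i-N_{i+1})+hN_{i+1}$. Minimizing $(h-2)N_{i+1}-\sigma_i$ forces equality, as in $A^*$.
Equality gives properties 1 and 2 for $i+1$. With \eqref{total} it also gives
\begin{equation}\label{sigma}
(h-2)(N_{i+1}-n_{i+1})\ =\ \sigma_i-h\rho_i-(2^h-1)\ .
\end{equation}
As $\sigma_i\geq h\rho_i$, property 3 for $i+1$ follows.

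After the last stage, $N_i=n_i$ for all $i\leq\kappa+1$, so \eqref{sigma} gives
$\sigma_i-h\rho_i=2^h-1$. The left side is a sum of $h$ powers of two, and the right side has $h$ ones
in binary, so these powers are distinct. Thus every survivor has each element of each
$R_i\cup\{n_i\}$ as a row sum, which makes $m$ distinct row sums.
\epr

\end{document}
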